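# A Short Proof of the Communication and Privacy Trade-Offs in Distributed Storage With Shared Secret Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user shares an $n$-bit key with each of $L$ servers and stores a file on them over a public channel. Any $t$ servers must recover the file, any $z$ servers may learn at most a fraction $\alpha$ of it, and the public messages alone must reveal nothing. Let $\kappa=\min\big(\frac{t-z}{1-\alpha},t\big)$. Under integrality and field-size assumptions, Keshvari and Chou showed that the largest file has $\kappa n$ bits, and they found the randomness, communication, and storage it requires. This paper gives a short, self-contained proof of their result and of its multilevel extension. The converse rests on one observation: for a file of $\kappa n$ bits, any $t-1$ servers still lack $n$ bits of it. The scheme uses a single polynomial. When $\kappa n$ is an integer and $2^n\ge L$, the proof also removes their symmetry hypothesis on individual communication and determines the optimal randomness under multilevel privacy, which they left open.

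**Index Terms.** Distributed storage, ramp secret sharing, secret keys, privacy leakage, local randomness.

## I. Introduction

Secret sharing [4], [5] protects a file by spreading it over several servers, but it presumes a secure link to each of them. Chou [2] replaced these links with a public channel and one secret key per server. Keshvari and Chou [1] then allowed small coalitions to learn a prescribed fraction of the file. Their main result [1, Theorems 1–6] gives the largest file length and the least resources needed to reach it. Their Theorems 8–12 extend it, apart from the randomness, to several simultaneous leakage constraints.

This paper reproves these results using only the chain rule, the fact that conditioning does not increase entropy, and polynomial interpolation. The idea of the converse is as follows. At the optimal file length, one of the constraints says that every coalition of a certain size $u$ lacks at least $(t-u)n$ bits of the file. Each further key supplies at most $n$ bits, so every coalition of size $t-1$ still lacks $n$ bits. Any remaining server completes the reconstruction, and so it must have received and stored $n$ bits. Adding up $t$ such contributions shows that the file and the local randomness together contain at least $tn$ bits.

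### A. Comparison With Previous Work [1], [2]

The converse in [1] follows the plan used in [2] for $\alpha=0$ and passes through five lemmas. The following parts of the proof in [1] are replaced here.

- **Communication.** In [1], the total is bounded by double counting over pairs of subsets. An individual message is bounded, under a symmetry hypothesis, by minimizing a sum of truncated second differences of the leakage profile. Here both optimal values are read off from a coalition of size $t-1$, without symmetry.
- **Randomness.** In [1], this takes three lemmas, a second double count, and a greedy selection of servers. Here it takes one use of the chain rule, whatever the number of privacy levels.
- **Achievability.** Two secret-sharing theorems are imported in [1], as Theorems 7 and 13. The first is proved in [3] by distinguishing two ranges of $\alpha$ and, in one of them, decomposing an access function and combining two ramp schemes. Here one polynomial serves every $\alpha$ and every number of levels, provided that $2^n\ge L$.

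The converse bounds of [1] are also stated for key lengths at which $\kappa n$ cannot be reached. The optimal trade-off does not need this case, but Appendix B covers it in a few lines, so no generality is lost.

Two ingredients are kept from [1], [2]: the argument bounding the file length, and the delivery of shares by one-time pads. Also, inequality (13) below is a conditional form of [1, Lemma 1]. All three are proved here.

### B. Comparison With Other Related Work

The tools are classical. Examining the last share that completes a qualified set is the standard argument for perfect threshold schemes [6], and summing such contributions is a standard way to bound a dealer's randomness [7]. For ramp schemes without keys this argument fails, since individual shares may be empty [3, Section III]. The observation made here is that the limited key length restores it at the optimal file length.

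The polynomial scheme is the usual ramp version of Shamir's scheme [4], [8]–[10], except that the boundary between randomness and file may fall inside a coefficient. Its equivocation bound has the form familiar from the wiretap channel of type II [11]. Appendix B reproves two known facts in the present model: a form of Han's inequality [12], and the bound on a share by the increments of a uniform access function [13], [14].

### C. Paper Organization

Section II recalls the model. Section III states the results and gives the coding scheme. Section IV treats multilevel privacy, and Section V concludes. The converse proofs are in the appendices.

## II. Problem Statement

*Notation:* Write $[\![a,b]\!]$ for the set of integers from $a$ to $b$, and let $[x]^+\triangleq\max(0,x)$ and $X_{\mathcal A}\triangleq(X_l)_{l\in\mathcal A}$. Entropies are in bits.

The model is that of [1]. The servers are indexed by $\mathcal L\triangleq[\![1,L]\!]$. The user shares a key $K_l\in\{0,1\}^n$ with Server $l$, and $K\triangleq K_{\mathcal L}$.

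**Definition 1.** In a *storage strategy*, the user holds a file $F$ of $r^{(F)}$ bits and local randomness $R$ of $r^{(R)}$ bits. The variables $F,R,K_1,\dots,K_L$ are uniform and mutually independent. For deterministic functions $h_l$, $g_l$, $f_{\mathcal A}$:

1. The user publishes $M_l\triangleq h_l(R,K_l,F)$, of $r_l^{(M)}$ bits, for each $l\in\mathcal L$. Write $M\triangleq M_{\mathcal L}$.
2. Server $l$ keeps $S_l\triangleq g_l(M_l,K_l)$, of $r_l^{(S)}$ bits.
3. A set $\mathcal A\subseteq\mathcal L$ forms the estimate $\hat F(\mathcal A)\triangleq f_{\mathcal A}(S_{\mathcal A})$.

**Definition 2.** Fix integers $1\le z<t\le L$ and $\alpha\in[0,1]$. A strategy is *admissible* if

$$H(F\mid\hat F(\mathcal A))=0\quad\text{whenever }|\mathcal A|\ge t,\qquad\text{(Reliability)}\tag{1}$$

$$I(F;M,K_{\mathcal U})\le\alpha\, r^{(F)}\quad\text{whenever }|\mathcal U|\le z,\qquad\text{(Privacy leakage)}\tag{2}$$

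$$I(F;M)=0.\qquad\text{(Security)}\tag{3}$$

**Definition 3.** Let $r_*^{(F)}$ be the largest file length of an admissible strategy. Among admissible strategies with this file length, let $r_*^{(R)}$, $r_{l,*}^{(S)}$, $r_{l,*}^{(M)}$, and $r_{\Sigma,*}^{(M)}$ be the least values of $r^{(R)}$, $r_l^{(S)}$, $r_l^{(M)}$, and $\sum_l r_l^{(M)}$, respectively.

## III. Main Results

Define

$$\kappa\triangleq\min\left(\frac{t-z}{1-\alpha},\,t\right),\tag{4}$$

with $\kappa=t$ if $\alpha=1$. The coefficients that appear in [1] are

$$\frac1\kappa=\max\left(\frac{1-\alpha}{t-z},\frac1t\right),\qquad \frac t\kappa-1=\frac{[z-\alpha t]^+}{t-z},\qquad t-\kappa=\frac{[z-\alpha t]^+}{1-\alpha},\tag{5}$$

where the last fraction is read as $0$ if $\alpha=1$.

### A. Impossibility Results

The results of this subsection hold for every $n$.

**Theorem 1** (Converse on the file length). *Every admissible strategy has $r^{(F)}\le\kappa n$.*

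**Theorem 2** (Converse on the resources at file length $\kappa n$). *Every admissible strategy with $r^{(F)}=\kappa n$ has*

$$r^{(R)}\ge(t-\kappa)n,\qquad r_l^{(S)}\ge n,\qquad r_l^{(M)}\ge n,\qquad\forall l\in\mathcal L.$$

*Proof of Theorems 1 and 2.* See Appendix A, with $D=1$. ∎

These two theorems are all that the capacity result needs. The next one also applies when $\kappa n$ is out of reach.

**Theorem 3** (Converse on the resources at any file length). *Every admissible strategy has*

$$\sum_{l\in\mathcal L}r_l^{(M)}\ge\frac L\kappa\,r^{(F)},\qquad r^{(R)}\ge\left(\frac t\kappa-1\right)r^{(F)}.$$

*It also has $r_l^{(M)}\ge r^{(F)}/\kappa$ for every $l\in\mathcal L$ if it satisfies the symmetry condition*

$$I(F;M_{\mathcal U},K_{\mathcal U})\text{ depends only on }|\mathcal U|.\tag{6}$$

*Proof.* See Appendix B, with $D=1$. ∎

By (5), taking $r^{(F)}=r_*^{(F)}$ in Theorems 1 and 3 gives exactly Theorems 1, 3, 4, and 5 of [1].

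**Remark 1.** In [1], a server's storage must also hold its key before transmission. This makes $r_l^{(S)}\ge n$ immediate at every file length, which is [1, Theorems 2 and 9]. Theorem 2 shows that at file length $\kappa n$ the bound holds even if the key is not counted.

### B. Capacity Result

**Theorem 4** (Achievability). *Suppose that $2^n\ge L$. For every positive integer $r^{(F)}\le\kappa n$, there is an admissible strategy with this file length and with*

$$r^{(R)}=tn-r^{(F)},\qquad r_l^{(S)}=r_l^{(M)}=n,\qquad\forall l\in\mathcal L.$$

Theorems 1, 2, and 4 together give the optimal trade-off.

**Theorem 5** (Optimal trade-off). *Suppose that $\kappa n$ is an integer and $2^n\ge L$. Then, for all $l\in\mathcal L$,*

$$r_*^{(F)}=\kappa n,\qquad r_*^{(R)}=(t-\kappa)n,\qquad r_{l,*}^{(S)}=r_{l,*}^{(M)}=n,\qquad r_{\Sigma,*}^{(M)}=Ln.$$

*One strategy attains all these values, and condition (6) is not required.*

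Remark 2 below compares these hypotheses with those of [1].

### C. Proof of Theorem 4

*Coding scheme.* Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$, and fix distinct elements $x_1,\dots,x_L$. Let $R$ have $tn-r^{(F)}$ bits; this number is nonnegative because $\kappa\le t$. Write $R$ followed by $F$, and cut the resulting string into $n$-bit blocks $C_0,\dots,C_{t-1}$. These blocks are independent and uniform. Set

$$P(x)\triangleq\sum_{i=0}^{t-1}C_ix^i,\qquad M_l\triangleq P(x_l)\oplus K_l,\qquad S_l\triangleq M_l\oplus K_l=P(x_l).$$

The lengths are as claimed.

*Analysis of reliability.* Any $t$ values of $P$ determine its coefficients, and hence $F$.

*Analysis of security and privacy leakage.* Let $|\mathcal U|=j<t$. The pairs $(M,K_{\mathcal U})$ and $(M,S_{\mathcal U})$ determine each other. Moreover, $M$ is uniform given $(F,R)$, so it is independent of $(F,S_{\mathcal U})$. Therefore

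$$H(F\mid M,K_{\mathcal U})=H(F\mid S_{\mathcal U}).\tag{7}$$

For fixed $C_j,\dots,C_{t-1}$, the map $(C_0,\dots,C_{j-1})\mapsto S_{\mathcal U}$ is a bijection, by interpolation at $j$ points. Thus $S_{\mathcal U}$ is independent of $(C_j,\dots,C_{t-1})$, the last $(t-j)n$ bits of the string. Since the string ends with $F$, (7) gives

$$H(F\mid M,K_{\mathcal U})\ge\min\big(r^{(F)},\,(t-j)n\big).\tag{8}$$

For $j=0$ this gives (3). For $j\le z$ it gives (2), because

$$(t-j)n\ge(t-z)n\ge(1-\alpha)\kappa n\ge(1-\alpha)r^{(F)}.\qquad∎$$

**Remark 2.** Theorem 6 of [1] assumes that the lengths are integers and that the required secret-sharing scheme exists for them. That scheme has a $\kappa n$-bit secret, $n$-bit shares, and $(t-\kappa)n$ random bits. The proof above constructs it whenever $2^n\ge L$. If it is assumed to exist for a smaller $n$, use its shares in place of the $P(x_l)$. Identity (7) is unchanged, so (1)–(3) hold and the conclusion of Theorem 5 follows. Every case of [1, Theorem 6] is therefore covered.

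## IV. Extension to a Multilevel Privacy Constraint

Fix $z_d\in[\![1,t-1]\!]$ and $\alpha_d\in[0,1]$ for $d\in[\![1,D]\!]$. As in [1], put $z_0\triangleq0$ and $\alpha_0\triangleq0$, so that security becomes level $0$.

**Definition 4.** In the multilevel model, a strategy is *admissible* if it satisfies (1) and

$$I(F;M,K_{\mathcal U})\le\alpha_d\,r^{(F)}\quad\text{whenever }d\in[\![0,D]\!]\text{ and }|\mathcal U|\le z_d.\tag{9}$$

Definition 3 carries over, and (4) is replaced by

$$\kappa\triangleq\min_{d\in[\![0,D]\!]}\frac{t-z_d}{1-\alpha_d},\tag{10}$$

where a term with $\alpha_d=1$ is $+\infty$. The case $D=1$ is the model of Section II.

### A. Impossibility Results

**Theorem 6.** *Theorems 1, 2, and 3 hold in the multilevel model, with $\kappa$ given by (10).*

*Proof.* See Appendices A and B. ∎

Together with Remark 1, this contains [1, Theorems 8–11].

### B. Capacity Result

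**Theorem 7.** *Theorems 4 and 5 hold in the multilevel model, with $\kappa$ given by (10). In particular, if $\kappa n$ is an integer and $2^n\ge L$, then*

$$r_*^{(R)}=\left(t-\min_{d\in[\![0,D]\!]}\frac{t-z_d}{1-\alpha_d}\right)n.$$

For these key lengths, this answers the question raised in the concluding section of [1].

### C. Proof of Theorem 7

Use the scheme of Section III-C. By (10), $(t-z_d)n\ge(1-\alpha_d)r^{(F)}$ for every $d$, so (8) implies (9). Optimality follows from Theorem 6. ∎

This proves [1, Theorem 12] for $2^n\ge L$. If its secret-sharing scheme is assumed to exist for a smaller $n$, that theorem follows from (7) as in Remark 2.

## V. Concluding Remarks

At file length $\kappa n$, the keys leave no slack. Every server must supply $n$ bits that $t-1$ others cannot, just as in a perfect threshold scheme, and the bounds on storage, communication, and randomness all follow from this. The privacy constraints enter only through $\kappa$, which is why the multilevel model needs no separate argument.

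## Appendix A: Proof of Theorems 1 and 2 for Any $D$

Fix an admissible strategy. Choose $d$ attaining the minimum in (10), and let $u\triangleq z_d\le t-1$. Then $1-\alpha_d=(t-u)/\kappa$, so (9) gives

$$H(F\mid M,K_{\mathcal U})\ge(t-u)\,\frac{r^{(F)}}{\kappa}\qquad\text{whenever }|\mathcal U|=u.\tag{11}$$

**Lemma 1.** *If $\mathcal B\subset\mathcal A\subseteq\mathcal L$ and $|\mathcal A|=t$, then*

$$H(F\mid M,K_{\mathcal B})\le H(S_{\mathcal A\setminus\mathcal B}\mid M)\le(t-|\mathcal B|)\,n,\tag{12}$$

$$H(F\mid M,K_{\mathcal B})\le H(M_{\mathcal A\setminus\mathcal B}\mid M_{\mathcal B},K).\tag{13}$$

*Proof.* By (1), $F$ is a function of $S_{\mathcal A}$. The first inequality in (12) holds because $(M,K_{\mathcal B})$ determines $S_{\mathcal B}$. The second holds because $(M,K_{\mathcal A\setminus\mathcal B})$ determines $S_{\mathcal A\setminus\mathcal B}$. For (13),

$$H(F\mid M,K_{\mathcal B})\le H(F\mid M_{\mathcal B},K_{\mathcal B})\overset{(a)}{=}H(F\mid M_{\mathcal B},K)\overset{(b)}{\le}H(M_{\mathcal A\setminus\mathcal B}\mid M_{\mathcal B},K),$$

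where

- (a) uses the independence of $K_{\mathcal L\setminus\mathcal B}$ and $(F,M_{\mathcal B},K_{\mathcal B})$;
- (b) uses that $(M_{\mathcal A},K)$ determines $F$. ∎

*File length.* Take $|\mathcal B|=u$ in (12) and compare with (11). This gives $r^{(F)}\le\kappa n$, which is Theorem 1.

*Storage and communication.* Suppose now that $r^{(F)}=\kappa n$. Let $\mathcal A$ be any set of $t$ servers, let $l\in\mathcal A$, and put $\mathcal B\triangleq\mathcal A\setminus\{l\}$. Choose $\mathcal U\subseteq\mathcal B$ of size $u$. By (11),

$$H(F\mid M,K_{\mathcal B})\ge H(F\mid M,K_{\mathcal U})-H(K_{\mathcal B\setminus\mathcal U})\ge(t-u)n-(t-1-u)n=n.$$

Lemma 1 then gives

$$n\le H(S_l\mid M)\le r_l^{(S)},\qquad n\le H(M_l\mid M_{\mathcal A\setminus\{l\}},K)\le r_l^{(M)}.\tag{14}$$

*Randomness.* Summing the second part of (14) over $l\in\mathcal A$ yields

$$tn\le\sum_{l\in\mathcal A}H(M_l\mid M_{\mathcal A\setminus\{l\}},K)\overset{(a)}{\le}H(M_{\mathcal A}\mid K)\overset{(b)}{\le}H(F,R)=\kappa n+r^{(R)},$$

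where

- (a) uses the chain rule and the fact that conditioning does not increase entropy;
- (b) uses that $(F,R,K)$ determines $M_{\mathcal A}$.

This proves Theorem 2. ∎

## Appendix B: Proof of Theorem 3 for Any $D$

Fix an admissible strategy, and let $u$ be as in Appendix A.

*Total communication and randomness.* Number the servers so that $r_1^{(M)}\le\dots\le r_L^{(M)}$, and let $\mathcal A\triangleq[\![1,t]\!]$. For $l\in\mathcal A$, put $y_l\triangleq H(M_l\mid M_1,\dots,M_{l-1},K)$. These numbers sum to $H(M_{\mathcal A}\mid K)$. Let $\mathcal U\subset\mathcal A$ index the $u$ largest of them. Then

$$(t-u)\frac{r^{(F)}}{\kappa}\overset{(a)}{\le}H(M_{\mathcal A\setminus\mathcal U}\mid M_{\mathcal U},K)\overset{(b)}{\le}\sum_{l\in\mathcal A\setminus\mathcal U}y_l\overset{(c)}{\le}\frac{t-u}{t}\,H(M_{\mathcal A}\mid K),$$

where

- (a) combines (11) and (13);
- (b) is the chain rule in increasing order of $l$, in which the term for $l$ is conditioned on at least $M_1,\dots,M_{l-1},K$;
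- (c) follows from the choice of $\mathcal U$.

Hence $H(M_{\mathcal A}\mid K)\ge t\,r^{(F)}/\kappa$. The first two bounds of Theorem 3 follow, because

$$H(M_{\mathcal A}\mid K)\le\sum_{l\in\mathcal A}r_l^{(M)}\le\frac tL\sum_{l\in\mathcal L}r_l^{(M)}\qquad\text{and}\qquad H(M_{\mathcal A}\mid K)\le r^{(F)}+r^{(R)}.$$

*Individual communication.* Assume (6), and let $\beta_i$ be the common value of $I(F;M_{\mathcal B},K_{\mathcal B})$ for $|\mathcal B|=i$. Fix $l\in\mathcal L$. For $i<t$, choose a set $\mathcal B$ of size $i$ that omits $l$. Since $K_l$ is independent of $(F,M_{\mathcal B},K_{\mathcal B})$,

$$\beta_{i+1}-\beta_i=I(F;M_l\mid M_{\mathcal B},K_{\mathcal B},K_l)\le r_l^{(M)}.$$

Sum over $i\in[\![u,t-1]\!]$. We have $\beta_t=H(F)$ by (1), so for any $\mathcal U$ of size $u$,

$$(t-u)\,r_l^{(M)}\ge\beta_t-\beta_u=H(F\mid M_{\mathcal U},K_{\mathcal U})\ge H(F\mid M,K_{\mathcal U})\ge(t-u)\frac{r^{(F)}}{\kappa},$$

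where the last step is (11). ∎
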